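# A Short Regret Analysis for Meta Learning MDPs with Linear Transition Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the regret and meta transfer regret bounds that Müller and Pacchiano (2022) state for BUC-MatrixRL. The only concentration tool is Hoeffding's inequality for scalar martingales. Completing a square replaces the self-normalised inequality, and a convex combination replaces the determinant-doubling argument. The bounds hold under the original assumptions, with the factor $4+C_\phi/\lambda$ reduced to $4$. The printed statement needs three corrections, and we show by examples that each is necessary.

## 1 Introduction

A meta learner uses earlier tasks to learn a new one faster. For MDPs with a linear transition model, Müller and Pacchiano (2022), henceforth MP, summarise the earlier tasks in a bias matrix $W$. Their algorithm, BUC-MatrixRL, regularises its estimate of the transition core $M^*$ towards $W$. Their main result (Theorem 4.2) bounds its regret in terms of $\|W-M^*\|_F$. Averaging over tasks gives their transfer bound (Theorem 4.3).

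Their analysis applies the self-normalised inequality of Abbasi-Yadkori et al. (2011), which is proved by the method of mixtures, to each column of the error. It then compares quadratic forms through determinant ratios and counts how often the determinant doubles. We ask:

*How much of this does the theorem need?*

It needs none of these three steps. Let $q_t$ be the leverage of the $t$-th feature vector in the regression. The sum of the $q_t$ is logarithmic in the number of steps, and it controls both halves of the proof.

1. **Estimation.** In one step, the squared error grows by at most a multiple of $q_t$, plus a scalar martingale difference, minus a square that pays for the fluctuation of that difference. The bias enters only as the initial error.
2. **Control.** The Bellman error is at most the smaller of $H$ and a confidence width. A weighted average of these two bounds is controlled by the same $q_t$.

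Section 4 states the results, numbered as in MP, and explains the corrections. The complete proofs are in Appendices A and B.

## 2 Related Work

The model, the unbiased algorithm and the optimism argument are due to Yang and Wang (2019). MP adapt the idea of learning a bias from Denevi et al. (2018) and Cella et al. (2020). The closest later analysis that we know is that of Pacchiano et al. (2022). They obtain the same horizon dependence for unbiased MatrixRL through a lazy determinant lemma. Another common device is to set aside the episodes in which the determinant grows sharply, as in Zhao et al. (2023).

Tracking the squared error one step at a time goes back to Dani et al. (2008), who combine it with Freedman's inequality. Our one-step inequality is a matrix form of the one behind the Vovk–Azoury–Warmuth forecaster (Vovk, 2001; Azoury and Warmuth, 2001). Turning such inequalities into confidence sets is the idea of Abbasi-Yadkori et al. (2012); see also Clerico et al. (2025). Chen et al. (2026) link this forecaster to self-normalised bounds for scalar responses. The comparison of frozen and current norms that opens the proof of Lemma A.3 is a variant of Weisz et al. (2023, Lemma L.2).

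Our contribution is to run the one-step argument directly on the matrix error, and to join it to the averaging step in Lemma A.3. Together they give MP's bound with its explicit constant.

## 3 Background

For a positive definite $\Lambda$ and a vector or matrix $X$, write $\|X\|_\Lambda^2=\operatorname{tr}(X^\top\Lambda X)$. Unmarked vector norms are Euclidean.

### 3.1 Episodic RL with linear transitions

An MDP has states $S$, actions $A$, known rewards $r(s,a)\in[0,1]$, horizon $H$ and initial state $s_0$. We take $S$ and $A$ finite so that sums and maxima exist; their sizes play no role. The transitions are
$$P(s'\mid s,a)=\phi(s,a)^\top M^*\psi(s'),$$
with known features $\phi(s,a)\in\mathbb R^d$ and $\psi(s')\in\mathbb R^{d'}$, and an unknown core $M^*\in\mathbb R^{d\times d'}$. Write $Pf(s,a)=\sum_{s'}P(s'\mid s,a)f(s')$.

Let $\Psi$ have rows $\psi(s)^\top$. As in MP, $K_\psi=\Psi^\top\Psi$ is invertible. The regression target $y(s)=K_\psi^{-1}\psi(s)$ then satisfies
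$$Py(s,a)=M^{*\top}\phi(s,a).\tag{1}$$

**Assumption 3.1 (Feature regularity).** For all $s$, $a$ and $v\in\mathbb R^S$,
$$\|\phi(s,a)\|^2\le C_\phi,\qquad \|y(s)\|\le C_\psi',\qquad \|\Psi^\top v\|\le C_\psi\|v\|_\infty .$$

These are the first three items of MP's Assumption 3.1. We do not need the fourth.

The learner plays $N$ episodes, for a total of $T=NH\ge2$ steps. Step $t=(n-1)H+h$ is stage $h$ of episode $n$. Its transition is $(s_t,a_t,s_t')$, and we put $\phi_t=\phi(s_t,a_t)$ and $y_t=y(s_t')$. Let $\pi_n$ be the policy of episode $n$, and let $V_h^\pi$ and $V_h^*$ be the usual value functions. The realised regret and the pseudo-regret are
$$R_T=NV_1^*(s_0)-\sum_{t=1}^T r(s_t,a_t),\qquad \bar R_T=\sum_{n=1}^N\big(V_1^*(s_0)-V_1^{\pi_n}(s_0)\big).$$
Both are at most $T$, and they have the same expectation.

### 3.2 The BUC-MatrixRL algorithm

Fix $\lambda>0$ and $W\in\mathbb R^{d\times d'}$. Ridge regression with penalty $\lambda\|M-W\|_F^2$ gives
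$$\Lambda_t=\lambda I+\sum_{i\le t}\phi_i\phi_i^\top,\qquad \hat M_t=\Lambda_t^{-1}\Big(\lambda W+\sum_{i\le t}\phi_iy_i^\top\Big).\tag{2}$$
Define
$$\gamma_t=d\ln\Big(1+\frac{tC_\phi}{\lambda d}\Big),\qquad D=1+\frac{TC_\phi}{\lambda d},\qquad \gamma=\gamma_T=d\ln D .$$
Episode $n$ uses MP's oracle radius, with their choice $\delta=1/T$:
$$\beta_n=C_\psi'\sqrt{2d'\ln T+d'\gamma_{nH}}+\sqrt\lambda\,\|W-M^*\|_F,$$
$$B_n=\big\{M:\|M-\hat M_{(n-1)H}\|_{\Lambda_{(n-1)H}}\le\beta_n\big\}.$$
Starting from $V_{n,H+1}=0$, the learner computes
$$Q_{n,h}(s,a)=r(s,a)+\max_{M\in B_n}\phi(s,a)^\top M\Psi^\top V_{n,h+1},\qquad V_{n,h}(s)=\operatorname{clip}_{[0,H]}\max_aQ_{n,h}(s,a).$$
It acts greedily with respect to $Q_{n,h}$, breaking ties by a fixed rule.

We call a quantity at step $t$ *predictable* if the first $t-1$ transitions determine it. In particular, $\phi_t$ and $\Lambda_t$ are predictable.

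## 4 Regret of BUC-MatrixRL with oracle access

### 4.1 Confidence ellipsoids

**Theorem 4.1 (Confidence ellipsoid).** Let Assumption 3.1 hold, let $k=\min(d',2)$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\le T$,
$$\|\hat M_t-M^*\|_{\Lambda_t}^2\le\lambda\|W-M^*\|_F^2+C_\psi'^2\big(\gamma_t+k\ln(1/\delta)\big).$$
In particular, with probability at least $1-T^{-2}$, we have $M^*\in B_n$ for all $n$.

The proof is in Appendix B.1.

### 4.2 Single task regret

Put
$$\rho=C_\psi'\sqrt{d'd\ln(TD)}+\sqrt\lambda\,\|W-M^*\|_F,\qquad \mathcal B=4C_\psi H\rho\sqrt{Td\ln D}.$$
MP state the bound $2C_\psi H\rho\sqrt{(4+C_\phi/\lambda)\,Td\ln D}$, with probability $1-1/T$. This is larger than $\mathcal B$.

**Theorem 4.2 (Regret).** Let Assumption 3.1 hold. For every $W$ and every $\lambda>0$, each of the following holds with probability at least $1-2T^{-2}\ge1-1/T$:
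$$\bar R_T\le\mathcal B,\qquad\qquad R_T\le\begin{cases}\mathcal B&\text{if }d\ln D\ge2,\\ \mathcal B+H\sqrt{N\ln T}&\text{if }d\ln D<2.\end{cases}$$

The proof is in Appendix B.2. The condition $d\ln D\ge2$ holds whenever $\lambda\le TC_\phi/7$.

Our statement departs from the printed one in three ways. Appendix C shows that the bound is false if any of them is undone.

1. **Weighted norm.** MP print the confidence set in the unweighted Frobenius norm. Their Lemma C.1 uses a weighted norm, as do Yang and Wang (2019), and so do we.
2. **Clipping.** MP omit Yang and Wang's clipping of values to $[0,H]$, although their Lemma C.2 relies on it. We restore it.
3. **Notion of regret.** MP define regret as $R_T$, but their Lemma C.3 concerns its expectation. Their bound tends to $0$ when $W=M^*$ and $\lambda\to\infty$, while $R_T$ keeps fluctuating. So $R_T$ needs an additional term when $D$ is close to $1$. The pseudo-regret needs none.

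### 4.3 Meta transfer regret

Let $\mathcal T$ be a distribution of cores whose MDPs share all other data and satisfy Assumption 3.1. Define
$$\mathrm{Mtr}_T=\mathbb E_{M^*\sim\mathcal T}\,\mathbb E[R_T],\quad \mathrm{Mad}_W=\mathbb E_{M^*\sim\mathcal T}\|M^*-W\|_F,\quad \mathrm{Var}_W=\mathbb E_{M^*\sim\mathcal T}\|M^*-W\|_F^2 .$$

**Theorem 4.3 (Meta transfer regret).** For every $W$ and every $\lambda>0$,
$$\mathrm{Mtr}_T\le16\,C_\psi H\sqrt{Td\ln D}\,\Big(C_\psi'\sqrt{d'd\ln(TD)}+\sqrt\lambda\,\mathrm{Mad}_W\Big),$$
and $\mathrm{Mad}_W\le\sqrt{\mathrm{Var}_W}$. If the transitions are generated from a random seed independent of the task, the same bound holds for $\mathbb E_{M^*\sim\mathcal T}\bar R_T$ with probability at least $1-1/T$ over the seed.

The proof is in Appendix B.3. We note two consequences.

1. MP's choice $\lambda=1/(T\,\mathrm{Var}_W)$ gives $D=1+T^2C_\phi\mathrm{Var}_W/d$ and
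$$\mathrm{Mtr}_T\le16\,C_\psi H\sqrt{d\ln D}\,\Big(1+C_\psi'\sqrt{d'dT\ln(TD)}\Big).$$
This vanishes as $\mathrm{Var}_W\to0$, and it grows like $\sqrt T$ up to logarithms. With the factor $4+C_\phi/\lambda$, the bound would grow at least linearly in $T$.

2. Let $\bar M$ be the mean core. Then $\mathrm{Var}_W=\mathrm{Var}_{\bar M}+\|W-\bar M\|_F^2$. The last bound therefore improves on independent task learning ($W=0$) whenever $\|W-\bar M\|_F<\|\bar M\|_F$. By conditioning, this also applies to a bias learned from independent training tasks.

## 5 Discussion

The argument never splits the error into columns. As a result, every proof remains valid if $d'$ is replaced by $\min(d',2)$ in both the radius and the bounds.

The argument does use that the regression targets are bounded, which Assumption 3.1 provides. It does not replace the method of mixtures for unbounded sub-Gaussian noise.

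As in MP, the radius involves $\|W-M^*\|_F$. Any known upper bound can be substituted in both $\beta_n$ and $\rho$. We do not revisit the two particular bias estimators to which MP apply the theorem in their Section 5.

---

# Supplementary Material

Appendix A contains three elementary lemmas, and Appendix B proves the theorems. Appendix C contains counterexamples and is not used in the proofs.

## A Elementary lemmas

**Lemma A.1 (Hoeffding's inequality).** Let $\xi_1,\dots,\xi_m$ be martingale differences, with $\xi_t$ in a predictable interval of length $c_t$. For $\theta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sum_{i\le t}\xi_i\le\frac\theta8\sum_{i\le t}c_i^2+\frac{\ln(1/\delta)}\theta\qquad\text{for all }t\le m.$$
If all $c_t=H$, then $\sum_{i\le m}\xi_i\le H\sqrt{m\ln T}$ with probability at least $1-T^{-2}$.

*Proof.* A centred variable $\xi$ in an interval of length $c$ satisfies $\mathbb Ee^{\theta\xi}\le e^{\theta^2c^2/8}$ (Hoeffding, 1963). So $\exp\sum_{i\le t}(\theta\xi_i-\theta^2c_i^2/8)$ is a nonnegative supermartingale starting at $1$. The probability that such a process ever exceeds $1/\delta$ is at most $\delta$ (Ville, 1939). For the last claim, take $\delta=T^{-2}$ and $\theta=(4/H)\sqrt{(\ln T)/m}$. ∎

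For a step $t$ in episode $n$, define the leverage and the width
$$q_t=\phi_t^\top\Lambda_t^{-1}\phi_t,\qquad w_t=\|\phi_t\|_{\Lambda_{(n-1)H}^{-1}} .$$
The next bound is standard.

**Lemma A.2 (Sum of leverages).** $\sum_{i\le t}q_i\le\gamma_t$.

*Proof.* Since $\Lambda_{i-1}=\Lambda_i-\phi_i\phi_i^\top$, we have $\det\Lambda_{i-1}=(1-q_i)\det\Lambda_i\le e^{-q_i}\det\Lambda_i$. Multiplying over $i$ and applying AM–GM to the eigenvalues gives
$$\sum_{i\le t}q_i\le\ln\det(\Lambda_t/\lambda)\le d\ln\frac{\operatorname{tr}\Lambda_t}{\lambda d}\le\gamma_t.\qquad∎$$

**Lemma A.3 (Sum of widths).** For every $\alpha\ge0$,
$$\sum_{t\le T}\min(H,\alpha w_t)\le\alpha\sqrt{T\gamma}+H^2\gamma .$$

*Proof.* Fix an episode and let $\Lambda$ be the Gram matrix at its start. Let $x$ be the sum of $w_t^2$ over the episode, and put $u=x/(1+x)$.

By Cauchy–Schwarz, $\phi_t\phi_t^\top\preceq w_t^2\Lambda$. So $\Lambda_t\preceq(1+x)\Lambda$ throughout the episode, which gives $q_t\ge(1-u)w_t^2$. Summing over the episode gives $\sum_tq_t\ge u$.

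A minimum is at most a weighted average, so
$$\min(H,\alpha w_t)\le uH+(1-u)\alpha w_t\le uH+\alpha\sqrt{q_t}.$$
The episode therefore contributes at most $\sum_t(H^2q_t+\alpha\sqrt{q_t})$. Sum over episodes, then apply Cauchy–Schwarz and Lemma A.2. ∎

## B Analysing BUC-MatrixRL

### B.1 The confidence ellipsoid

*Proof of Theorem 4.1.* Let $E_t=\hat M_t-M^*$ and $\mu_t=M^{*\top}\phi_t$. By (1), $\mu_t$ is the conditional mean of $y_t$. By (2), $E_0=W-M^*$ and
$$\Lambda_tE_t=\Lambda_{t-1}E_{t-1}+\phi_t(y_t-\mu_t)^\top.\tag{3}$$
Separate the term containing $y_t$ by writing $E_t=X+\Lambda_t^{-1}\phi_ty_t^\top$, where
$$\Lambda_tX=\Lambda_{t-1}E_{t-1}-\phi_t\mu_t^\top .$$
Both $X$ and $z_t=X^\top\phi_t$ are predictable. Expanding the square,
$$\|E_t\|_{\Lambda_t}^2=\|X\|_{\Lambda_t}^2+2\langle z_t,y_t\rangle+q_t\|y_t\|^2 .$$
The definition of $X$ and the inequality $\|X-E_{t-1}\|_{\Lambda_{t-1}}^2\ge0$ give
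$$2\|X\|_{\Lambda_t}^2+2\langle z_t,\mu_t\rangle=2\operatorname{tr}(X^\top\Lambda_{t-1}E_{t-1})\le\|E_{t-1}\|_{\Lambda_{t-1}}^2+\|X\|_{\Lambda_{t-1}}^2 .$$
Since $\|X\|_{\Lambda_{t-1}}^2=\|X\|_{\Lambda_t}^2-\|z_t\|^2$, the last two displays combine to
$$\|E_t\|_{\Lambda_t}^2\le\|E_{t-1}\|_{\Lambda_{t-1}}^2+C_\psi'^2q_t+2\langle z_t,y_t-\mu_t\rangle-\|z_t\|^2.\tag{4}$$

The set $\{y(s)\}$ has diameter at most $kC_\psi'$. For $d'\ge2$ this is the triangle inequality. For $d'=1$, each $P(\cdot\mid s,a)$ is a nonzero multiple of $\psi$, so $y$ does not change sign.

Thus $\xi_t=2\langle z_t,y_t-\mu_t\rangle$ satisfies the hypothesis of Lemma A.1 with $c_t=2kC_\psi'\|z_t\|$. Take $\theta=2/(kC_\psi')^2$. With probability at least $1-\delta$, for all $t$,
$$\sum_{i\le t}\big(\xi_i-\|z_i\|^2\big)\le\tfrac12k^2C_\psi'^2\ln(1/\delta)\le kC_\psi'^2\ln(1/\delta).$$
Summing (4) and applying Lemma A.2 proves the first claim. For the second, take $\delta=T^{-2}$ and use $k\le d'$ and $\sqrt{a+b}\le\sqrt a+\sqrt b$. ∎

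### B.2 From the ellipsoid to the regret

*Proof of Theorem 4.2.* We first record the sizes of the constants. By (1), $\|M^{*\top}\phi(s,a)\|\le C_\psi'$. Transition probabilities sum to one, so
$$1=\phi(s,a)^\top M^*\Psi^\top\mathbf 1\le C_\psi'C_\psi.\tag{5}$$
Together with $d\ln(TD)=d\ln T+\gamma$, this gives
$$C_\psi\rho\ge\sqrt{\gamma+\ln T},\qquad\beta_N\le\sqrt2\,\rho,\qquad\beta_N\le\rho\ \text{ if }d\ge2.\tag{6}$$

**Optimism.** Call episode $n$ *good* if $M^*\in B_n$. This is decided before the episode starts. By Theorem 4.1, all episodes are good with probability at least $1-T^{-2}$.

In a good episode, $Q_{n,h}\ge r+PV_{n,h+1}\ge0$. Since $V_h^*\le H$, backward induction gives $V_{n,h}\ge V_h^*$. Define the Bellman error
$$b_t=V_{n,h}(s_t)-r(s_t,a_t)-PV_{n,h+1}(s_t,a_t).$$
Clipping gives $b_t\le H$. Also $V_{n,h}(s_t)\le Q_{n,h}(s_t,a_t)$, so by Cauchy–Schwarz and Assumption 3.1,
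$$b_t\le\max_{M\in B_n}\phi_t^\top(M-M^*)\Psi^\top V_{n,h+1}\le w_t\cdot2\beta_n\cdot C_\psi H .$$
Hence $b_t\le\min(H,\alpha w_t)$, where $\alpha=2C_\psi H\beta_N$.

Write $\zeta_t(f)=Pf(s_t,a_t)-f(s_t')$. Telescoping over the episode gives
$$V_{n,1}(s_0)-\sum_tr(s_t,a_t)=\sum_t\big(b_t+\zeta_t(V_{n,h+1})\big),$$
$$V_1^{\pi_n}(s_0)-\sum_tr(s_t,a_t)=\sum_t\zeta_t(V_{h+1}^{\pi_n}).$$
Use the first identity for $R_T$, and the difference of the two for $\bar R_T$. In either case, a good episode contributes at most
$$\sum_t\big(\min(H,\alpha w_t)+\zeta_t(f_t)\big).\tag{7}$$
Here $f_t=V_{n,h+1}$ for $R_T$, and $f_t=(V_{n,h+1}-V_{h+1}^{\pi_n})_+$ for $\bar R_T$. The positive part changes nothing in a good episode. In every episode, $f_t$ is predictable with values in $[0,H]$, so Lemma A.1 applies to $\zeta_t(f_t)$ with $c_t=H$.

**Case $\gamma\ge2$.** Let $R$ be either regret. By (7) and Lemmas A.1 and A.3, with probability at least $1-2T^{-2}$,
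$$R\le\alpha\sqrt{T\gamma}+H^2\gamma+H\sqrt{T\ln T}.$$
Since also $R\le T$, we may replace $H^2\gamma$ by $\min(T,H^2\gamma)\le H\sqrt{T\gamma}$. By (6),
$$\sqrt\gamma+\sqrt{\ln T}\le\sqrt{2(\gamma+\ln T)}\le C_\psi\rho\sqrt\gamma .$$
Therefore $R\le(2\sqrt2+1)\,C_\psi H\rho\sqrt{T\gamma}\le\mathcal B$.

**Case $\gamma<2$.** Now $\ln D<2$, and $e^x-1\le4x$ on $[0,2]$. So every width is small:
$$w_t^2\le C_\phi/\lambda=d(D-1)/T\le4\gamma/T.\tag{8}$$
In a good episode, take the expectation of (7) given the earlier episodes. This gives
$$V_1^*(s_0)-V_1^{\pi_n}(s_0)\le2H\alpha\sqrt{\gamma/T}.$$
If all episodes are good, then $\bar R_T\le2\alpha\sqrt{T\gamma}$. By (6), this is at most $\mathcal B$ when $d\ge2$.

When $d=1$, the equality in (5) forces $\phi$ to be constant. Then neither the true nor the optimistic continuation value depends on the action. The greedy policy is therefore optimal, and $\bar R_T=0$.

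Finally, $R_T-\bar R_T$ is a sum of $N$ martingale differences, one per episode, each in a predictable interval of length $H$. By Lemma A.1, it is at most $H\sqrt{N\ln T}$ with probability at least $1-T^{-2}$. ∎

### B.3 Averaging over tasks

*Proof of Theorem 4.3.* The claimed bound equals $4\,\mathbb E_{M^*}\mathcal B$. Let $F$ be the event $\bar R_T>\mathcal B$. Then
$$\mathbb E_{M^*}\bar R_T\le\mathbb E_{M^*}\mathcal B+Y,\qquad Y=T\,\mathbb E_{M^*}\mathbf 1_F .$$
By Theorem 4.2, $\mathbb EY\le2/T$. By Markov's inequality, $Y\le2$ with probability at least $1-1/T$.

If $T\gamma\ge1/16$, then (6) gives $3\mathcal B\ge3\sqrt{\ln2}>2$, and both forms of the bound follow.

If $T\gamma<1/16$, then (8) applies. Unrolling (3) shows that on every trajectory
$$\|E_t\|_{\Lambda_t}\le\frac{\|\Lambda_tE_t\|_F}{\sqrt\lambda}\le\sqrt\lambda\|E_0\|_F+2C_\psi'T\sqrt{C_\phi/\lambda}\le\sqrt\lambda\|E_0\|_F+C_\psi'\le\beta_1 .$$
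So every episode is good. The second case of Appendix B.2 then gives $Y=0$.

The inequality $\mathrm{Mad}_W\le\sqrt{\mathrm{Var}_W}$ is Jensen's. ∎

## C Why the corrections are necessary

In all examples $W=M^*$, and $\psi(s)$ is the indicator vector of $s$, so that $C_\psi'=1$.

**Realised regret.** Take one action and let $\phi=\psi$. From $s_0$, move to one of two absorbing states with probability $1/2$ each. One of these has reward $1$, and all other rewards are $0$. Then
$$R_T=(H-1)\big(N/2-\mathrm{Bin}(N,1/2)\big).$$
For $H\ge2$ and odd $N\ge3$, this is at least $1/2$ with probability $1/2>1/T$. MP's bound tends to $0$ as $\lambda\to\infty$, so it fails for $R_T$. By the central limit theorem, any additional term must be at least of order $H\sqrt N$.

The next two examples share one MDP. It has two absorbing states $s_0,s_1$ and two actions $a_1,a_2$. All rewards are $1$ except $r(s_0,a_2)=0$. Let $\lambda=1$ and
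$$\phi(s_0,a_1)=e_1,\qquad\phi(s_0,a_2)=c\,e_2,\qquad\phi(s_1,\cdot)=e_3 .$$
There is no noise, so $\hat M_t=M^*$. Both regrets equal the number of plays of $a_2$. We have $\beta_n>1$, and MP's bound is $O(H\sqrt T\ln T)$.

**Unweighted norm.** Take $c=2$ and let $B_n$ be the Frobenius ball of radius $\beta_n$. For $h<H$,
$$Q_{n,h}(s_0,a_2)-Q_{n,h}(s_0,a_1)=\beta_n\|V_{n,h+1}\|-1>0 .$$
The regret is $N(H-1)$, which exceeds the bound for $H=2$ and large $N$.

**No clipping.** Take $c=1$, keep the weighted norm, and omit the clipping. The state $s_1$ is never visited, so $V_{n,h}(s_1)\ge1+2V_{n,h+1}(s_1)$. Hence $\|V_{n,h+1}\|\ge2^{H-h}-1$.

Let $m_i$ count the plays of $a_i$ before the current episode. The bonus of $a_i$ at $s_0$ is $\beta_n\|V_{n,h+1}\|/\sqrt{1+m_i}$. If $m_1>m_2$, then
$$(1+m_2)^{-1/2}-(1+m_1)^{-1/2}\ge\tfrac12T^{-3/2},$$
so $a_2$ is played at every stage with $2^{H-h}-1>2T^{3/2}$.

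For $N=H^2$ and large $H$, these are at least half of the stages. So $m_1-m_2$ never exceeds $H$, and the regret is at least $(H^3-H)/2$. The bound is only $O(H^{5/2}\ln H)$.

**MP's Lemma 3.1.** This lemma cannot be used in place of our Lemma A.3. For $N=d=\lambda=C_\phi=1$ and $\phi\equiv1$, it asserts
$$H\le2\sum_{h\le H}h^{-1/2}+\ln(1+H),$$
which fails for large $H$.
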